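\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,tikz}
\usepackage{hyperref}

\newcommand{\MI}{\mathsf{MI}}
\newcommand{\AI}{\mathsf{AI}}
\newcommand{\DPD}{\mathsf{DPD}}
\newcommand{\RC}{\mathsf{RC}}
\newcommand{\RCR}{\mathsf{RC}^{\mathsf{Ran}}}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\boldparagraph}[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Two Moves and Four Pipelines:\\
A Short Proof of the Relations between Privacy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
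\maketitle

\begin{abstract}
A trained model can leak its training data in several ways, and a defense against one kind of leakage may or may not stop another.
Salem et al.\ cast five such risks as games and determined, for all twenty ordered pairs, whether security in the first game implies security in the second.
Their proof uses the Neyman--Pearson lemma, binomial estimates, the Gaussian mechanism and a normal approximation.
We give a short, self-contained proof that needs only independence, a union bound and the triangle inequality.
We
\begin{inparaenum}[(1)]
\item obtain all seven reductions from two simple adversaries,
\item read all thirteen separations off one table with four rows, twelve of them with advantage exactly zero on the secure side, and
\item correct two constants that are false as printed, without changing any of the twenty relations.
\end{inparaenum}
\end{abstract}

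\section{Introduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,g/.style={draw,circle,minimum size=10mm,inner sep=0pt}]
\node[g] (D) at (0,0) {DPD};
\node[g] (R) at (1.8,0) {RC};
\node[g] (M) at (3.6,0) {MI};
\node[g] (A) at (5.4,0) {AI};
\node[g] (P) at (7.0,0) {PI};
\draw[->] (D) -- node[above]{\small $1$} (R);
\draw[->] (R) -- node[above]{\small $\frac1N$} (M);
\draw[->] (M) to[bend left=20] node[above]{\small $1$} (A);
\draw[->] (A) to[bend left=20] node[below]{\small $\frac1m$} (M);
\end{tikzpicture}
\caption{The classification of Salem et al. Security carries over along directed paths and in no other way. The labels are the constants of the reductions, for $N$ possible records and $m$ possible attribute values.}
\label{fig:relations}
\end{figure}

Known attacks on machine learning models recover membership~\cite{Shokri}, attributes~\cite{Fredrikson}, properties of the data distribution~\cite{Ganju}, and entire records~\cite{Balle}.
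Whoever has protected a model against one of these attacks will want to know which of the others are thereby excluded.

Salem et al.~\cite{Salem} answer this question for five games: differential privacy distinguishability ($\DPD$), reconstruction ($\RC$), membership inference ($\MI$), attribute inference ($\AI$) and property inference ($\PI$).
Their main result is a diagram, backed by eleven theorems, that settles all twenty ordered pairs (Figure~\ref{fig:relations}).
The answer is simple, but parts of its proof are not:
\begin{asparaenum}[(1)]
\item three separations rest on a $1/\sqrt n$ bound for Bernoulli sums, derived from the Neyman--Pearson lemma and an estimate of the central binomial probability,
\item a fourth combines the Gaussian mechanism, a conversion from $(\varepsilon,\delta)$-DP to advantage, and the Berry--Esseen theorem, and
\item the reduction between $\DPD$ and $\RC$ passes through a sixth game, a nearest-neighbor decoder and a conditioning step that is invalid in general.
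\end{asparaenum}

None of these ingredients is needed. Specifically,
\begin{asparaitem}
\item We write the four record-level games as \emph{one experiment} with one notion of advantage (Section~\ref{sec:anatomy}).
\item We derive every reduction from \emph{two moves}: check another adversary's answer, or guess an answer and let another adversary check it (Section~\ref{sec:reductions}). Yeom et al.~\cite{Yeom} introduced both moves for the pair $\MI,\AI$.
\item We derive every separation from \emph{four pipelines} on a common finite set of records (Section~\ref{sec:separations}). Most of the simplification comes from here. Where the original proof shows that two distributions are close, we make them equal, or equal outside an event of probability $1/n$.
\item We also condense the \emph{case study} of~\cite{Salem} to a single identity (Section~\ref{sec:case}).
\end{asparaitem}

\boldparagraph{Scope}
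We prove all eleven theorems with their constants, subject to two necessary qualifications.
First, the bound $2\alpha(\gamma-\frac12)$ stated in~\cite{Salem} for $\DPD\preceq\RC$ can fail when $\alpha<\frac12$.
We prove it for $\alpha\ge\frac12$, and prove the best possible bound for $\alpha\le\frac12$.
Second, \cite{Salem} defines reconstruction advantage with one baseline and proves $\RC\preceq\MI$ with another.
We obtain the stated constant $1/N$ for the baseline used in that proof.
For the other baseline the constant is right for uniform data and false in general, and we prove it with $1/(2N)$.
These repairs occupy Appendix~B, on which the main proof does not depend.

\boldparagraph{Summary of contributions}
The classification is due to Salem et al.
We contribute a shorter and more elementary proof, which relies on no external result and gives stronger separations.

\section{Anatomy of the Five Games}
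\label{sec:anatomy}

A pipeline consists of a randomized training algorithm $\T$ on multisets of $n$ records and a distribution $\D$ on records.
All parameters are public.
Adversaries are computationally unbounded and, as in the reductions of~\cite{Salem}, may abstain by answering $\bot$.
We assume that all maps are measurable and that distributions give full mass to their supports.

\subsection{Record-level Games}

Four of the games are instances of the following experiment.
\begin{center}
\fbox{\parbox{0.9\columnwidth}{
1. \emph{Setup:} obtain $n-1$ records $S$ and two records $z_0,z_1$.\\
2. Flip a fair bit $b$ and train $\theta\gets\T(S\cup\{z_b\})$.\\
3. Give the adversary $\A$ its \emph{view} and receive an answer $a$.
}}
\end{center}
Table~\ref{tab:games} specifies the setup, the view, and which answers count as a \emph{hit}; $\bot$ never does.
In every case,
\begin{equation}
\label{eq:adv}
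\Adv(\A)=\Pr[\text{hit}\mid b=0]-\Pr[\text{hit}\mid b=1].
\end{equation}

\begin{table}[t]
\caption{The record-level games. All samples are independent.}
\label{tab:games}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
Game & Setup & View & Hit\\
\midrule
$\DPD$ & chosen by the adversary & $\theta,S,z_0,z_1$ & $a=0$\\
$\RC$ & $S$ fixed;\ $z_0,z_1\sim\rho$ & $\theta,S$ & $\ell(z_0,a)\le\eta$\\
$\RCR$ & $S\sim\D^{n-1}$;\ $z_0,z_1\sim\rho$ & $\theta,S$ & $\ell(z_0,a)\le\eta$\\
$\MI$ & $S\sim\D^{n-1}$;\ $z_0,z_1\sim\D$ & $\theta,z_0$ & $a=0$\\
$\AI$ & $S\sim\D^{n-1}$;\ $z_0,z_1\sim\D$ & $\theta,\varphi(z_0)$ & $a=\pi(z_0)$\\
\bottomrule
\end{tabular}
\end{table}

\boldparagraph{Membership and DP distinguishability}
These are the games of~\cite{Salem} unchanged, and \eqref{eq:adv} equals $2\Pr[a=b]-1$.

\boldparagraph{Attribute inference}
Here $\varphi$ extracts the known part of a record and $\pi$ the sensitive part.
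In~\cite{Salem,Yeom} the challenge is either a random one of $n$ training records or a fresh record.
By exchangeability this gives the same law of $(b,\theta,z_0)$, and \eqref{eq:adv} is the attribute advantage of~\cite{Yeom}.

\boldparagraph{Reconstruction}
Here $\rho$ is a prior, $\ell$ a loss and $\eta$ a tolerance.
Reconstruction is \emph{exact} if a hit means $a=z_0$.
The branch $b=0$ is the game of~\cite{Balle,Salem}, with success probability $\gamma=\Pr[\text{hit}\mid b=0]$.
The branch $b=1$ is the baseline with which~\cite{Salem} proves $\RC\preceq\MI$.
Security in $\RC$ is required for every $S$, so an attack need only work for one $S$.

\subsection{Property Inference}

Game $\PI$ has two distributions $\D_0,\D_1$ as parameters.
The adversary sees a model trained on $n$ independent records from $\D_b$ and guesses the fair bit $b$.
Its advantage is \eqref{eq:adv}, with the answer $0$ counting as a hit.

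\section{Relations and Proofs}
\label{sec:relations}

\subsection{Comparing Games}

\begin{definition}[following \cite{Salem}]
For $c>0$, write $G_1\preceq_c G_2$ if, on every pipeline, each adversary $\A$ in $G_2$ yields an adversary $\B$ in $G_1$ with $\Adv_{G_1}(\B)\ge c\,\Adv_{G_2}(\A)$.
Write $G_1\preceq G_2$ if this holds for some $c$.
\end{definition}

Security thus passes from $G_1$ to $G_2$.
As in~\cite{Salem}, $c$ may depend on the number of possible records or attribute values.

\subsection{Overview of the Classification}

\begin{theorem}[Salem et al.~\cite{Salem}]
\label{thm:main}
The seven reductions between distinct games implied by
\[
\DPD\preceq_1\RC\preceq_{1/N}\MI\preceq_1\AI\preceq_{1/m}\MI
\]
hold, those with constants $1/N$ and $1/m$ under the hypotheses of Theorem~\ref{thm:guess}.
For each of the other thirteen ordered pairs, $G_1\not\preceq G_2$.
Indeed, there are pipelines on which all advantages in $G_1$ are arbitrarily small while some advantage in $G_2$ is arbitrarily close to $1$.
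\end{theorem}

The theorem follows from the next three statements, which are verified in Appendix~A.

\subsection{Reductions}
\label{sec:reductions}

The first move is to \emph{check}:
\begin{center}
\fbox{Run $\A$, and answer $0$ if it hits and $1$ otherwise.}
\end{center}

\begin{theorem}[$\DPD\preceq_1\RC,\MI,\AI$ and $\MI\preceq_1\AI$]
\label{thm:check}
\leavevmode
\begin{asparaenum}[(a)]
\item Any advantage attained in $\RC$, $\RCR$, $\MI$ or $\AI$ is attained exactly in $\DPD$. Any advantage attained in $\AI$ is attained exactly in $\MI$.
\item Suppose that $\ell$ is symmetric and obeys the triangle inequality, and put
\[
\alpha=\inf_{v\in\supp\rho}\ \Pr_{z\sim\rho}[\ell(v,z)>2\eta].
\]
Success probability $\gamma$ in $\RC$ then yields advantage at least $\gamma+\alpha-1$ in $\DPD$. If $\alpha\ge\frac12$, this is at least $2\alpha(\gamma-\frac12)$.
\end{asparaenum}
\end{theorem}

The second move is to \emph{guess}, given a membership adversary $\A$:
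\begin{center}
\fbox{\parbox{0.9\columnwidth}{
Pick an attribute value $a$ uniformly.
Answer $a$ if $(\varphi(z_0),a)$ describes a record $v\in\supp\D$ and $\A(\theta,v)=0$.
Otherwise answer $\bot$.}}
\end{center}

\begin{theorem}[$\AI\preceq_{1/m}\MI$ and $\RC\preceq_{1/N}\MI$]
\label{thm:guess}
Let $\A$ be an adversary in $\MI$.
\begin{asparaenum}[(a)]
\item If $\pi$ takes $m$ values and $(\varphi,\pi)$ is injective on $\supp\D$, some $\B$ has $\Adv_\AI(\B)=\Adv_\MI(\A)/m$.
\item If $|\supp\D|=N$, $\rho=\D$ and reconstruction is exact, some $\B$ has $\Adv_{\RCR}(\B)=\Adv_\MI(\A)/N$. For some fixed $S$, its advantage in $\RC$ is at least as large.
\end{asparaenum}
\end{theorem}

These are the hypotheses used in~\cite{Salem}.
Combining (b) with $\MI\preceq_1\AI$ gives the seventh reduction, $\RC\preceq_{1/N}\AI$.

\subsection{Separation Results}
\label{sec:separations}

Let $m,n\ge2$.
A record is a triple $(u,x,y)\in\Z_m\times\Z_m\times\{0,1\}$ made of an identifier, a sensitive attribute and a label.
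Let $\D_y$ be uniform on the records with label $y$.
Game $\PI$ compares $\D_0$ with $\D_1$.
The other games take either of these as $\D=\rho$, with $\varphi(u,x,y)=(u,y)$, $\pi(u,x,y)=x$ and exact reconstruction.

\begin{table*}[t]
\caption{Best advantage against four pipelines. The $\RC$ column holds for every $S$, and hence also for $\RCR$.}
\label{tab:pipelines}
\centering
\begin{tabular}{@{}llccccl@{}}
\toprule
& The model $\theta$ is & $\DPD$ & $\RC$ & $\MI$ and $\AI$ & $\PI$ & Separations\\
\midrule
$\T_1$ & the label of a uniformly chosen record & $\le1/n$ & $0$ & $0$ & $1$ & $\DPD,\RC,\MI,\AI\not\preceq\PI$\\
$\T_2$ & the sum of the labels in $\Z$ & $1$ & $0$ & $0$ & $1$ & $\RC,\MI,\AI\not\preceq\DPD$\\
$\T_3$ & the sum of the pairs $(u,x)$ in $\Z_m^2$ & $1$ & $\ge1-1/m^2$ & $0$ & $0$ & $\MI,\AI\not\preceq\RC$\\
$\T_4$ & the multiset of the pairs $(u,x)$ & $1$ & $\ge1-1/m^2$ & $\ge1-n/m$ & $0$ & $\PI\not\preceq\DPD,\RC,\MI,\AI$\\
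\bottomrule
\end{tabular}
\end{table*}

\begin{theorem}[All separations]
\label{thm:table}
The advantages in Table~\ref{tab:pipelines} are as stated.
Reconstruction succeeds with probability at most $1/m^2$ against $\T_1,\T_2$, and can succeed with probability $1$ against $\T_3,\T_4$.
\end{theorem}

The last column lists $4+3+2+4=13$ pairs.
For $m>n$, twelve of them set zero advantage against positive advantage, which excludes every constant $c$.
For the remaining pair $\DPD\not\preceq\PI$, fix $m$ and let $n\to\infty$.
Finally, every attack in question has advantage $1$ or advantage tending to $1$ as $m/n\to\infty$.
This gives Theorem~\ref{thm:main}.

\section{Case Study: Mixture Models}
\label{sec:case}

Salem et al.\ also analyze a game $\MM$ of Humphries et al.~\cite{Humphries}.
Given $\D_1,\dots,\D_K$, it draws a uniform pair $(k,k')$ of distinct indices and trains $\theta$ on $S\sim\D_k^n$.
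The adversary sees $(\theta,z)$, where $z\sim S$ if $b=0$ and $z\sim\D_{k'}$ if $b=1$, and guesses $b$.
Let $\MI_i$ be membership inference for $\D_i$, and $\PI_{i,j}$ property inference for $(\D_i,\D_j)$.
The proof below is theirs, with the intermediate games removed.

\begin{theorem}[\cite{Salem}]
Given $\A$, let $\B_i(\theta)$ draw $z\sim\D_i$ and answer $\A(\theta,z)$. Then
\[
\Adv_\MM(\A)\le\max_i\Adv_{\MI_i}(\A)+\max_{i\ne j}\Adv_{\PI_{i,j}}(\B_i).
\]
\end{theorem}

\begin{proof}
With $S\sim\D_i^n$, let $s_i$ and $t_{ij}$ be the probabilities that $\A$ answers $0$ when $z\sim S$ and when $z\sim\D_j$, respectively.
Since $(k,k')$ and $(k',k)$ have the same law,
\[
\Adv_\MM(\A)=\E[s_k-t_{kk'}]=\E[s_k-t_{kk}]+\E[t_{kk}-t_{k'k}].
\]
The last two brackets are $\Adv_{\MI_k}(\A)$ and $\Adv_{\PI_{k,k'}}(\B_k)$.
\end{proof}

\section{Discussion}

\subsection{Where the Analysis Went}

An integer sum of random records hides each summand only approximately, and measuring the error is the longest calculation behind the classification in~\cite{Salem}.
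A modular sum hides each summand perfectly, yet an informed adversary can still subtract the others.
Likewise, releasing one random label bounds the $\DPD$ advantage with no noise to calibrate.
Making the label constant under each $\D_b$ then reveals $b$ with no mean to estimate.

\subsection{Strength of the Separations}

The entry $1/n$ is the only nonzero entry on the secure side of a separation, and it is optimal by the standard hybrid argument.
Let $h_i$ be the probability that a $\PI$ adversary answers $0$ when $i$ records come from $\D_1$ and the rest from $\D_0$.
Its advantage is $\sum_{i=1}^n(h_{i-1}-h_i)$.
Each summand is the advantage of a $\DPD$ adversary that draws $z_0\sim\D_0$ and $z_1\sim\D_1$, and draws the $n-1$ shared records as $S$.
So advantage $1$ in $\PI$ forces advantage at least $1/n$ in $\DPD$.

\subsection{Limitations}

Our pipelines are designed to be easy to verify and say little about practical learners.
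We also do not recover the intermediate estimates of~\cite{Salem} for Bernoulli sums and Gaussian noise, which appear in none of its theorem statements.

\section{Related Work}

We know of no proof of the whole classification other than the original.
The individual devices used here have a longer history.

\boldparagraph{Reductions}
The two moves are Theorems~6 and~7 of Yeom et al.~\cite{Yeom}.
Salem et al.\ already simulate $\MI$ inside $\DPD$ and adapt the guessing move to reconstruction.
Cohen et al.~\cite{Cohen} develop the idea of scoring an adversary against its own performance on fresh data, and show that it captures membership inference and DP; see also~\cite{Guerra}.
Kulynych et al.~\cite{Kulynych} bound attribute and reconstruction advantage by total variation, using $f$-DP and Jensen's inequality.
Theorem~\ref{thm:check}(b) is essentially a case of their bound, proved here by an explicit adversary.
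Levi and Dagan~\cite{Levi} turn accurate membership tests into reconstruction attacks when the adversary designs the distribution.
For exact reconstruction, Proposition~\ref{prop:sharp} below is the characterization of Bayes security by Chatzikokolakis et al.~\cite{Bayes}.

\boldparagraph{Separations}
Releasing a random record, as $\T_1$ does, is a standard illustration of the weakness of statistical distance as a privacy notion~\cite{Dwork,Vadhan}.
Algorithm $\T_3$ is a one-time pad~\cite{Shannon} keyed by the other records, in the spirit of noiseless privacy~\cite{Bhaskar}.
Algorithm $\T_4$ is the label-erasing example of~\cite{Salem}, and $\T_2$ makes concrete their remark that a prior can overlook the records a distinguisher would choose.
Ateniese et al.~\cite{Ateniese} observed that DP leaves distributional properties exposed.

\appendix

\subsection{Deferred Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
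(a) A $\DPD$ adversary can generate $(S,z_0,z_1)$ as in any row of Table~\ref{tab:games}.
It then sees everything needed to run $\A$ and to tell whether $\A$ hits.
The same is true of an $\MI$ adversary running an $\AI$ adversary, since the setups agree and $z_0$ determines $\varphi(z_0)$ and $\pi(z_0)$.
The checking adversary hits exactly when $\A$ does, so both terms of \eqref{eq:adv} are unchanged.

(b) For every answer $a$,
\begin{equation}
\label{eq:ball}
\Pr_{z\sim\rho}[\ell(z,a)\le\eta]\le1-\alpha.
\end{equation}
Indeed, either this event misses $\supp\rho$, or it contains some $v\in\supp\rho$ and then lies within $2\eta$ of $v$.
When $b=1$ the answer is independent of $z_0$, so $\Adv_\RC(\A)\ge\gamma-(1-\alpha)$, and (a) applies.
Finally,
\[
(\gamma+\alpha-1)-2\alpha(\gamma-\tfrac12)=(2\alpha-1)(1-\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
(a) The guessing adversary hits exactly when it picks $a=\pi(z_0)$, so that $v=z_0$, and $\A(\theta,z_0)=0$.
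The first event has probability $1/m$ whatever $(b,\theta,z_0)$ is.
Both terms of \eqref{eq:adv} are therefore divided by $m$.

(b) Apply (a) with $\varphi$ constant and $\pi$ the identity.
The result is an $\RCR$ adversary that ignores $S$.
Its advantage is the average over $S$ of its advantages in $\RC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
\emph{Algorithms $\T_1$ and $\T_2$ read only labels.}
In $\PI$ they output $b$ and $nb$, so the advantage is $1$.
In $\RC$, $\MI$ and $\AI$ the records $z_0,z_1$ have the same label, so $b$ has no effect on $\theta$ and the advantage is $0$.
The pair $(u,x)$ of $z_0$ is uniform and independent of $(S,\theta)$, so $\gamma\le1/m^2$.

In $\DPD$, algorithm $\T_1$ picks a record of $S$ with probability $1-1/n$, and then $b$ again has no effect. So the advantage is at most $1/n$.
Against $\T_2$, give $z_0$ and all of $S$ label $0$, and give $z_1$ label $1$; then $\theta=b$.

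\emph{Algorithms $\T_3$ and $\T_4$ ignore labels.}
The advantage in $\PI$ is therefore $0$.
An adversary who knows $S$ removes its contribution from $\theta$ and obtains the pair $(u,x)$ of $z_b$.
This wins $\DPD$ when $z_0,z_1$ are chosen with different pairs.
In $\RC$, where the label is known, it hits with probability $1$ if $b=0$ and $\Pr[z_1=z_0]=1/m^2$ if $b=1$.

It remains to consider $\MI$ and $\AI$.
For $\T_3$, the sum over $S$ is uniform on $\Z_m^2$ because $n\ge2$, and it is independent of $(b,z_0,z_1)$.
Hence so is $\theta$, and the advantage is $0$.
For $\T_4$, an $\AI$ adversary looks up the identifier of $z_0$ in $\theta$ and answers an attribute listed with it, or $\bot$ if there is none.
If $b=0$, it hits unless a record of $S$ shares this identifier, which has probability at most $(n-1)/m$.
If $b=1$, the attribute of $z_0$ is uniform and independent of the view, so it hits with probability at most $1/m$.
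Its advantage is at least $1-n/m$, and Theorem~\ref{thm:check}(a) transfers this to $\MI$.
\end{proof}

The separation $\RC\not\preceq\DPD$ persists for priors of full support.
Under $\rho=(1-p)\D_0+p\D_1$ the labels of $z_0,z_1$ differ with probability at most $2p$.
The same argument then gives $\Adv_\RC\le2p$ and $\gamma\le1/m^2$ for $\T_2$.

\subsection{Two Constants}

\boldparagraph{The bound for $\DPD\preceq\RC$}
In the setting of Theorem~\ref{thm:check}(b), \cite{Salem} asserts a $\DPD$ advantage of at least $2\alpha(\gamma-\frac12)$ for all $\alpha$ and all $\gamma\ge\frac12$.
To see that this fails, let $\T$ be constant, let $\rho=(\frac34,\frac14)$ on two records, and take the 0--1 loss with $\eta=0$.
Then $\alpha=\frac14$, and answering the likelier record gives $\gamma=\frac34$.
The asserted advantage is $\frac18$, but every distinguisher has advantage $0$.
The proof in~\cite{Salem} assumes that the success probability remains $\gamma$ after conditioning on $\ell(z_0,z_1)>2\eta$.
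The correct bound is as follows.

\begin{proposition}
\label{prop:sharp}
In the setting of Theorem~\ref{thm:check}(b), let $0<\alpha<1$.
Some $\DPD$ adversary has advantage at least
\[
\delta=\max\{0,(\gamma+\alpha-1)/\alpha\}.
\]
For $\alpha\le\frac12$, no larger bound in terms of $\alpha$ and $\gamma$ holds.
\end{proposition}

\begin{proof}
Let $e(z)$ be the probability that $\A$ fails to reconstruct $z$ from $\T(S\cup\{z\})$.
Split $\rho$ into the mass $\alpha$ on which $e$ is largest and the remaining mass $1-\alpha$, dividing an atom if necessary.
Let $H$ and $L$ be the means of $e$ on the two parts, so that $1-\gamma=\alpha H+(1-\alpha)L$.

Fix $z_1\in\supp\rho$ with $e(z_1)\le L$.
Draw $z_0$ from $\rho$ conditioned on $\ell(z_0,z_1)>2\eta$, an event of mass at least $\alpha$, and use the checking move.
If $b=0$, a hit has probability at least $1-H$.
If $b=1$, a hit requires $\A$ to fail on $z_1$, by the triangle inequality.
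Its answer is independent of $z_0$, so by \eqref{eq:ball} a hit has probability at most $L(1-\alpha)/\alpha$.
The advantage is thus at least
\[
1-H-L(1-\alpha)/\alpha=1-(1-\gamma)/\alpha.
\]
Advantage $0$ is always attainable.

For optimality, take records $\{0,1\}$ with $\rho(1)=\alpha\le\frac12$, the 0--1 loss, $\eta=0$, and $S$ all zeros.
Let $\T$ output its largest record with probability $\delta$, and $0$ otherwise.
No distinguisher has advantage above $\delta$, while answering $\theta$ succeeds with probability $1-\alpha+\alpha\delta\ge\gamma$.
Abstaining at random lowers this to exactly $\gamma$.
\end{proof}

Theorem~\ref{thm:check}(b) and Proposition~\ref{prop:sharp} therefore imply the printed bound for every $(\alpha,\gamma)$ at which it is true, the case $\alpha=0$ being trivial.
For a uniform prior on two records more than $2\eta$ apart, the proof distinguishes those two records with advantage at least $2\gamma-1$.
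This is the auxiliary theorem of~\cite{Salem} on strong membership inference.

\boldparagraph{The baseline for $\RC\preceq\MI$}
When introducing reconstruction, \cite{Salem} measures advantage by $\gamma-\|\D\|_2^2$, where $\|\D\|_2^2$ is the probability that two independent records coincide.
The $\RC$ column of Table~\ref{tab:pipelines} holds for this measure too, by the success probabilities in Theorem~\ref{thm:table}.
Theorem~\ref{thm:guess}(b) changes as follows.

\begin{proposition}
In the setting of Theorem~\ref{thm:guess}(b), some $\RCR$ adversary has $\gamma-\|\D\|_2^2\ge\Adv_\MI(\A)/(2N)$.
If $\D$ is uniform, some adversary has $\gamma-\|\D\|_2^2=\Adv_\MI(\A)/N$.
For general $\D$, the constant $1/N$ cannot be attained.
\end{proposition}

\begin{proof}
Note that $\theta$ has the same law for both values of $b$.
Let $q$ be the law of $z_0$ given $\theta$ and $b=0$, and let $t=1-\sum_v\min(q_v,\D_v)$ be its total variation distance from $\D$.
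Then $\E q=\D$ and $\Adv_\MI(\A)\le\E t$.
Answering a mode of $q$ gives $\gamma=\E\|q\|_\infty\ge\|\D\|_\infty$.

Let $M\ge1/N$ be the larger of $\|q\|_\infty$ and $\|\D\|_\infty$.
From $q_v\D_v\le M\min(q_v,\D_v)$ we get $\langle q,\D\rangle\le M-t/N$.
Also, $\langle q,\D\rangle$ is at most the smaller of the two norms.
Adding the two inequalities and taking expectations gives the first claim:
\[
2\|\D\|_2^2+\E t/N\le\gamma+\|\D\|_\infty\le2\gamma.
\]

For uniform $\D$, let the guessing adversary answer a fresh uniform record instead of $\bot$.
This adds the same amount to both terms of \eqref{eq:adv} and makes the second term $1/N=\|\D\|_2^2$.

For the last claim, let $n=1$ and $\D=(\frac25,\frac25,\frac15)$ on $\{1,2,3\}$.
Let $\T$ output a fair bit on records $1$ and $2$, and output $0$ on record $3$.
When $b=0$ the five possible pairs $(z_0,\theta)$ are equally likely, so $\gamma\le\frac25$ and $\gamma-\|\D\|_2^2\le\frac1{25}$.
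The membership adversary that answers $0$ exactly on the pairs $(1,1),(2,1),(3,0)$ has advantage $\frac35-\frac{11}{25}=\frac4{25}>3\cdot\frac1{25}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Shokri}
R.~Shokri, M.~Stronati, C.~Song, and V.~Shmatikov, ``Membership inference attacks against machine learning models,'' in \emph{IEEE S\&P}, 2017.

\bibitem{Fredrikson}
M.~Fredrikson, S.~Jha, and T.~Ristenpart, ``Model inversion attacks that exploit confidence information and basic countermeasures,'' in \emph{ACM CCS}, 2015.

\bibitem{Ganju}
K.~Ganju, Q.~Wang, W.~Yang, C.~A. Gunter, and N.~Borisov, ``Property inference attacks on fully connected neural networks using permutation invariant representations,'' in \emph{ACM CCS}, 2018.

\bibitem{Balle}
B.~Balle, G.~Cherubin, and J.~Hayes, ``Reconstructing training data with informed adversaries,'' in \emph{IEEE S\&P}, 2022. arXiv:2201.04845.

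\bibitem{Salem}
A.~Salem, G.~Cherubin, D.~Evans, B.~K\"opf, A.~Paverd, A.~Suri, S.~Tople, and S.~Zanella-B\'eguelin, ``SoK: Let the privacy games begin! A unified treatment of data inference privacy in machine learning,'' in \emph{IEEE S\&P}, 2023. arXiv:2212.10986.

\bibitem{Yeom}
S.~Yeom, I.~Giacomelli, M.~Fredrikson, and S.~Jha, ``Privacy risk in machine learning: Analyzing the connection to overfitting,'' in \emph{IEEE CSF}, 2018. arXiv:1709.01604.

\bibitem{Humphries}
T.~Humphries et al., ``Investigating membership inference attacks under data dependencies,'' arXiv:2010.12112.

\bibitem{Cohen}
E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Moran, K.~Nissim, U.~Stemmer, and E.~Tsfadia, ``Data reconstruction: When you see it and when you don't,'' arXiv:2405.15753, 2024.

\bibitem{Guerra}
P.~Guerra-Balboa, A.~Sauer, and T.~Strufe, ``Analysis and measurement of attack resilience of differential privacy,'' in \emph{WPES}, 2024.

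\bibitem{Kulynych}
B.~Kulynych, J.~F. Gomez, G.~Kaissis, J.~Hayes, B.~Balle, F.~P. Calmon, and J.~L. Raisaro, ``Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy,'' in \emph{NeurIPS}, 2025. arXiv:2507.06969.

\bibitem{Levi}
A.~Levi and Y.~Dagan, ``A theoretical reduction from membership inference to reconstruction attacks against learners,'' arXiv:2611.11680, 2026.

\bibitem{Bayes}
K.~Chatzikokolakis, G.~Cherubin, C.~Palamidessi, and C.~Troncoso, ``Bayes security: A not so average metric,'' in \emph{IEEE CSF}, 2023. arXiv:2011.03396.

\bibitem{Dwork}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.

\bibitem{Vadhan}
S.~Vadhan, ``The complexity of differential privacy,'' in \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\bibitem{Shannon}
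C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell System Technical Journal}, vol.~28, 1949.

\bibitem{Bhaskar}
R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, and A.~Thakurta, ``Noiseless database privacy,'' in \emph{ASIACRYPT}, 2011.

\bibitem{Ateniese}
G.~Ateniese, L.~V. Mancini, A.~Spognardi, A.~Villani, D.~Vitali, and G.~Felici, ``Hacking smart machines with smarter ones: How to extract meaningful data from machine learning classifiers,'' \emph{International Journal of Security and Networks}, vol.~10, 2015.

\end{thebibliography}

\end{document}
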